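\documentclass[10pt,conference,compsocconf,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{claim}{Claim}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{The Optimal Makespan of the Tiled Cholesky Factorization up to an Additive Constant, on Identical Processing Units without Communication Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the scheduling of the Cholesky factorization of a $t$-by-$t$ tile matrix, $t\ge2$, on $p$ identical processing units without communication costs. For the standard flop-based weights, Quach and Langou gave a lower bound on the makespan and asked whether the gap with actual schedules can be closed. We close it up to an additive constant. Let $\alpha_0=0.1879\ldots$ be the smaller root of $1/\alpha+6\sqrt{2\alpha}=9$. Let $F=t^3/p+6\sqrt{2p}$ if $p\le\alpha_0t^2$, and $F=9t$ otherwise. For these weights, the optimal makespan always lies between $F-14$ and $F+31$. Moreover, the least number of units that reaches the critical path lies between $\alpha_0t^2-1$ and $\lceil\alpha_0(t+3)^2\rceil$. In comparison, the bounds of Quach and Langou are about $0.185t^2$ and $0.25t^2$. For arbitrary fixed positive weights of the four kernels, we determine the optimal makespan up to $O(1)$ and this number of units up to $O(t)$, with constants that depend on the weights.
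\end{abstract}

\section{Introduction}

The tiled Cholesky factorization~\cite{BLKD} cuts a matrix into $t\times t$ tiles and expresses the computation as a graph of about $t^3/6$ tasks. It is a standard test for task-based schedulers~\cite{KLDB,Agullo}, and to judge a scheduler one would like to know the best possible makespan. We consider this question in the model of Quach and Langou~\cite{QL}: the processing units are identical, communication is free, and each kernel has a fixed duration.

For flop-based weights, the main theorem of~\cite{QL} is the makespan lower bound
\begin{equation}\label{eq:QL}
\max\Big(\frac{t^3}{p},\ \frac{t^3}{p}-\frac{3t^2}{p}+6\sqrt{2p}-7,\ 9t-10\Big),
\end{equation}
whose middle term is derived for $p<2t^2/9$. The authors deduce that $0.185t^2$ units are needed to reach the critical path. (Their formula in fact gives $\alpha_0t^2-O(t)$.) They also show that the ALAP (As Late As Possible) schedule reaches it with $0.25t^2+0.16t+3$ units. They leave two problems open: to find a closed form for the makespan of a good schedule on $p$ units, and to close the gap asymptotically.

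We solve both problems. We reduce the loss $3t^2/p$ in~\eqref{eq:QL} to a constant, and we construct schedules that are within $45$ time units of the resulting bound for all $t\ge2$ and all $p$. One tile multiplication takes $6$ time units. We show that the critical path is first reached with $\alpha_0t^2+O(t)$ units. Both results extend, with other constants, to any fixed positive weights. The schedules are the main contribution.

Two other works are close to ours. Bouwmeester~\cite[Ch.~4]{Bouw} derived a bound from the ALAP schedule, asked for the least number of units that reaches the critical path, and studied it numerically for $t\le40$. Beaumont, Langou, Quach and Shilova~\cite{BLQS} extended the lower bound of~\cite{QL} to kernel weights typical of CPUs and of GPUs. They report that an ALAP schedule with limited resources comes very close to their bound. To our knowledge this comparison rests on simulation, and no matching upper bound had been proved. Asymptotically optimal schedules were known for column-oriented Gaussian elimination~\cite{CMRT,RT}, whose task graph is two-dimensional.

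Several of our tools are classical. The lower bounds use the argument of~\cite{QL}, which goes back to Hu~\cite{Hu} and to Fern\'andez and Bussell~\cite{FB}. The schedules use list scheduling~\cite{Graham}, look-ahead (see~\cite{KLDB}), and the replacement of many machines by one fast preemptive machine (see~\cite{CMNS}). Such a relaxation normally violates the dependencies. Our observation is that, under a translation-invariant priority order, the self-similarity of the Cholesky graph forces it to respect them.

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:sched} builds the schedules and bounds the number of units needed to reach the critical path. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:tight} matches them for every $p$.

\section{Model, Definitions, Assumptions}\label{sec:def}

The tasks are listed in Table~\ref{tab:tasks}. The last index $k$ of a task is its \emph{step}.

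\begin{table}[h]
\renewcommand{\arraystretch}{1.2}
\caption{Tasks and weights}\label{tab:tasks}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Kernel & Task & Indices & Weight & Flop-based weight\\ \hline
POTRF & $C_k$ & $1\le k\le t$ & $w_C$ & 1\\
TRSM & $T_{i,k}$ & $1\le k<i\le t$ & $w_T$ & 3\\
SYRK & $S_{i,k}$ & $1\le k<i\le t$ & $w_S$ & 3\\
GEMM & $G_{i,j,k}$ & $1\le k<j<i\le t$ & $w_G$ & 6\\ \hline
\end{tabular}
\end{table}

The dependencies are those of~\cite{QL}:
\begin{itemize}
\item $C_k\to T_{i,k}\to S_{i,k}$;
\item $T_{i,k}\to G_{i,j,k}$ and $T_{j,k}\to G_{i,j,k}$;
\item $S_{i,1}\to\dots\to S_{i,i-1}\to C_i$, the chain of tile $(i,i)$;
\item $G_{i,j,1}\to\dots\to G_{i,j,j-1}\to T_{i,j}$, the chain of tile $(i,j)$.
\end{itemize}
A task runs without interruption on one unit. If at most $p$ tasks run at any time, they can be assigned greedily to $p$ units, so a schedule is described by its starting times. Each task belongs to the chain of one tile, and the TRSMs of a row are ordered by $T_{i,k}\to G_{i,k+1,k}\to T_{i,k+1}$. Hence at most $2t$ tasks other than GEMMs ever run together.

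We write $w(X)$ for the weight of task $X$, and $cp(X)$ for the largest weight of a path that starts with $X$. The critical path is $CP=cp(C_1)$. The total work is $TW_t=w_Gt^3/6+O(t^2)$, and $TW_t=t^3$ for flop-based weights. Let $\tau(t,p)$ be the optimal makespan on $p$ units, and let $p^*(t)$ be the least $p$ with $\tau(t,p)=CP$. All weights are positive, and the constants in $O(\cdot)$ depend only on them. We assume $t\ge2$, apart from the trivial value $\tau(1,p)=w_C$. We write $u^+=\max(u,0)$.

Put $n=t-2$, $\kappa=w_T+w_S+w_C$, and
\[
\lambda_1=\max(w_T+w_G,\kappa),\qquad \lambda_2=\max(w_T+w_G,w_S),\qquad \lambda_3=w_G.
\]
Thus $\lambda_1\ge\lambda_2\ge\lambda_3+w_T$. Flop-based weights give $\kappa=7$ and $\lambda=(9,9,6)$. The map
\[
x(i,j,k)=(t-i,\ i-j-1,\ j-k),\qquad 1\le k\le j<i\le t,
\]
is a bijection onto $\Delta=\{x\in\mathbb Z_{\ge0}^3:|x|\le n\}$. Here $|x|=x_1+x_2+x_3=t-1-k$ is the \emph{level} of $x$. We have
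\begin{equation}\label{eq:cp}
cp(T_{i,j})\ge\kappa+\lambda\cdot x(i,j,j),\qquad cp(G_{i,j,k})\ge\kappa+\lambda\cdot x(i,j,k).
\end{equation}
To see this when $\lambda_2=w_T+w_G$, go from $T_{i,j}$ along its row to $T_{i,i-1}$, in $i-j-1$ moves of weight $\lambda_2$. Then make $t-i$ moves of weight $\lambda_1$ from $T_{a,a-1}$ to $T_{a+1,a}$, through either $G_{a+1,a,a-1}$ or $S_{a,a-1},C_a$. Finish with $T_{t,t-1},S_{t,t-1},C_t$. When $\lambda_2=w_S$ we have $\lambda_1=\kappa$, and we take the path $T_{i,j},S_{i,j},\dots,S_{i,i-1},C_i,T_{i+1,i},S_{i+1,i},C_{i+1},\dots,C_t$. For a GEMM, first follow the chain of its tile.

We shall count tasks with the piecewise cubic function
\[
V_t(K)=\operatorname{vol}\{\xi\in\mathbb R_{\ge0}^3:|\xi|\le t,\ \lambda\cdot\xi\le K\}.
\]
Comparing with simplices gives
\begin{equation}\label{eq:V}
V_t(K)=\frac{K^3}{6\lambda_1\lambda_2\lambda_3}\quad(0\le K\le\lambda_3t),\qquad
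V_t(K)\ge\frac{K^3}{6\lambda_1^3}\quad(0\le K\le\lambda_1t).
\end{equation}
Let $Q\subset\mathbb R_{\ge0}^3$ be a polytope closed under decreasing coordinates. A lattice point of $Q$ with positive coordinates is the top corner of a unit cube inside $Q$, so
\begin{equation}\label{eq:lattice}
\#(Q\cap\mathbb Z^3)\le\operatorname{vol}Q+\#\{\text{lattice points of $Q$ with a zero coordinate}\}.
\end{equation}
For $0\le K\le\lambda_1n$ and $z=\lambda_1n-K$, this yields
\begin{equation}\label{eq:count}
\#\{x\in\Delta:\lambda\cdot x\ge K\}\le n^3/6-V_n(K)+3t(1+z/w_T).
\end{equation}
Indeed, replace $x_1$ by $x_0=n-|x|$. The constraints become $x_0+x_2+x_3\le n$ and $\lambda_1x_0+(\lambda_1-\lambda_2)x_2+(\lambda_1-\lambda_3)x_3\le z$. They force $x_0,x_3\le z/w_T$, so each coordinate plane holds at most $t(1+z/w_T)$ points.

The results for general weights are expressed with
\[
\alpha_w=\max_{0\le K<\lambda_1}\frac{w_G\,(1/6-V_1(K))}{\lambda_1-K},\qquad
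E(t,p)=\max_{0\le K\le\lambda_1t}\Big(K-\frac{w_GV_t(K)}{p}\Big).
\]
The first maximum exists because, in the same coordinates, $1/6-V_1(K)\le(\lambda_1-K)^2/w_T^2$. The second is nonnegative, so by~\eqref{eq:V} its maximizers satisfy
\begin{equation}\label{eq:K0}
K\le K_0:=\sqrt{6\lambda_1^3p/w_G}.
\end{equation}
If $\lambda_3t\ge K_0$, the first formula of~\eqref{eq:V} applies on $[0,K_0]$. The maximizer is then $\sqrt{2\lambda_1\lambda_2p}$, and
\begin{equation}\label{eq:E}
E(t,p)=\tfrac23\sqrt{2\lambda_1\lambda_2p}\qquad(\lambda_3t\ge K_0).
\end{equation}

For flop-based weights we use $\psi(\alpha)=9\alpha-6\alpha\sqrt{2\alpha}$, which increases on $[0,1/2]$. We let $\alpha_0$ be the solution of $\psi(\alpha_0)=1$ in this interval. One has $0.1879<\alpha_0<0.188$.

\section{The delayed ALAP schedule}\label{sec:sched}

In this section, time is counted \emph{backwards from the end of the execution}. The ALAP schedule starts task $X$ at time $cp(X)$. We reduce its peak number of running tasks by delaying some of them on this reversed clock. We first give a condition under which such delays are valid. We then produce them with a queue, and finally count the units needed to keep the makespan equal to $CP$.

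For $f:\Delta\to\mathbb R_{\ge0}$, write $f_{i,j,k}=f(x(i,j,k))$. Let $e_1,e_2,e_3$ be the unit vectors. Call $f$ \emph{admissible} if
\begin{itemize}
\item[(A1)] $f(x+e_\nu)\ge f(x)+\lambda_\nu$ for $|x|<n$ and $\nu=1,2,3$;
\item[(A2)] $f_{i,j,k}$ is nonincreasing in $i$ and in $j$.
\end{itemize}
The functions $\lambda\cdot x$ and $\lambda_1|x|$ are admissible, and so is the minimum of two admissible functions.

\begin{claim}\label{cl:adm}
Let $f$ be admissible. Start $T_{i,j}$ at time $\kappa+f_{i,j,j}$, and $G_{i,j,k}$ at time $\kappa+w_G+f_{i,j,k+1}$. Execute $S_{i,k}$ as soon as $T_{i,k}$ ends, and $C_i$ as soon as $S_{i,i-1}$ ends. Start $C_1$ at time $w_C+\kappa+\max f$. This is a valid schedule, of makespan at most $w_C+\kappa+\max f$.
\end{claim}

\begin{proof}
The task $G_{i,j,j-1}$ ends exactly when $T_{i,j}$ starts, and $G_{i,j,k}\to G_{i,j,k+1}$ is (A1) with $\nu=3$. By (A2), and (A1) with $\nu=2$, for $k<j<i$,
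\[
f_{j,k,k}\ge f_{i,k,k}\ge f_{i,j-1,k}\ge f_{i,j,k+1}+\lambda_2 .
\]
As $\lambda_2\ge w_T+w_G$, both $T_{i,k}$ and $T_{j,k}$ are complete when $G_{i,j,k}$ starts. As $\lambda_2\ge w_S$, the case $j=k+1$ gives $S_{i,k}\to S_{i,k+1}$. With $\nu=1$ we get, for $i>k+1$,
\[
f_{k+1,k,k}\ge f_{i-1,k,k}\ge f_{i,k+1,k+1}+\lambda_1 .
\]
As $\lambda_1\ge\kappa$, this gives $C_{k+1}\to T_{i,k+1}$. The other dependencies hold by construction. Every task ends at a nonnegative time because $f\ge0$.
\end{proof}

Taking $f(x)=\lambda\cdot x$ and comparing with~\eqref{eq:cp} for $T_{2,1}$ shows that $CP=w_C+\kappa+\lambda_1n$. This is $9t-10$ for flop-based weights.

We now define the queue. Order $\Delta$ lexicographically by $(|x|,\lambda\cdot x,x_1,x_2)$, and denote this order by $\prec$. It is invariant under translation. Fix a real $P>0$ and put $\delta=w_G/P$. Each $x\in\Delta$ is a customer that arrives at time $\lambda\cdot x$ and needs $\delta$ units of service. A single server always serves the $\prec$-least customer present. Interrupted service is resumed later. Let $f^P(x)$ be the departure time of $x$ minus $\delta$. Although the queue has no precedence constraints, it gives a valid schedule.

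\begin{claim}\label{cl:queue}
\begin{itemize}
\item[(a)] The function $f^P$ is admissible.
\item[(b)] An interval of length $L$ contains $f^P(x)$ for at most $L/\delta+t$ points $x$.
\item[(c)] If $A$ is an initial segment of $(\Delta,\prec)$, all of its customers leave by time
\[
\max_K\big(K+\delta\,\#\{x\in A:\lambda\cdot x\ge K\}\big),
\]
where $K$ ranges over the arrival times of $A$.
\end{itemize}
\end{claim}

\begin{proof}
The customers of an initial segment $A$ are unaffected by the others. Let $B(A)$ be the set of times at which one of them is served. Then $s\in B(A)$ if and only if, for some $K\le s$, the work of $A$ that arrives in $[K,s]$ exceeds $s-K$. (For the direct implication, take the beginning of the current busy period.) Considering the last busy period proves (c).

For (A1), let $A=\{y:y\prec x\}$ and $A'=\{y:y\prec x+e_\nu\}$. Translation by $e_\nu$ injects $A$ into $A'$ and adds exactly $\lambda_\nu$ to every arrival time. The above criterion therefore gives
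\[
B(A)+\lambda_\nu\subseteq B(A').
\]
Customer $x$ leaves once $\delta$ units of time outside $B(A)$ have elapsed since $\lambda\cdot x$. Customer $x+e_\nu$ leaves once $\delta$ units outside $B(A')$ have elapsed since $\lambda\cdot x+\lambda_\nu$. The second departure thus follows the first by at least $\lambda_\nu$.

For (A2), decreasing $i$ or $j$ by one adds $e_1-e_2$ or $e_2-e_3$ to $x$. The new customer arrives no earlier than $x$ and is larger for $\prec$. It is therefore not served until $x$ has left. Since also $f^P(x)\ge\lambda\cdot x\ge0$, this proves (a).

Within a level, customers are served in order of arrival, so each of the $t-1$ levels has at most one partly served customer at any time. Among the customers that leave in $[s,s+L]$, at most one leaves at time $s$, and at most $t-1$ are partly served at time $s$. The others receive all of their service in the interval. This proves (b).
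\end{proof}

By (b) with $L=w_G$, the schedule given by $f^P$ runs at most $P+t$ GEMMs at a time. It thus uses at most $P+3t$ units. A small correction makes its makespan exactly $CP$ when $P$ is large enough.

\begin{claim}\label{cl:gen}
For all positive weights, $p^*(t)\le\alpha_wt^2+(7+3w_G/w_T)\,t$.
\end{claim}

\begin{proof}
Take $P=\alpha_wt^2+3tw_G/w_T$. By scaling, $w_G(n^3/6-V_n(K))\le\alpha_wn^2(\lambda_1n-K)$ for $0\le K\le\lambda_1n$. So~\eqref{eq:count} gives
\[
\delta\,\#\{x\in\Delta:\lambda\cdot x\ge K\}\le\lambda_1n-K+3t\delta .
\]
By Claim~\ref{cl:queue}(c), $f^P\le\lambda_1n+3t\delta$. By (b), at most $4t$ points have $f^P(x)>\lambda_1n$.

Call $x$ \emph{late} if $f^P(x)>\lambda_1|x|$. If $x$ is late, then so is $x+(n-|x|)e_1$, by (A1). Hence each level has at most $4t$ late points.

Apply Claim~\ref{cl:adm} to $f=\min(f^P,\lambda_1|x|)$. The makespan is $CP$. The GEMMs timed by late points of different levels do not overlap, since $\lambda_1>w_G$. So the running tasks comprise at most $4t$ such GEMMs, $P+t$ other GEMMs, and $2t$ other tasks.
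\end{proof}

For flop-based weights we can be more economical. A TRSM and a SYRK together last as long as a GEMM, so such pairs can take their places in the queue too.

\begin{claim}\label{cl:flop}
Assume flop-based weights. If $P$ is an even integer and $P\ge\alpha_0n^2+\frac{14}{9}n+\frac{41}{12}$, then $p^*(t)\le P+1$.
\end{claim}

\begin{proof}
For integers $1\le z\le3n$, let
\[
N(z)=\sum_{d,e\ge0,\ 1\le3d+e\le z}(n+1-d-e)^+ .
\]
We first prove that $N(z)\le Pz/2$. By convexity, a term with $d,e\ge1$ is at most the integral of $(n-\xi-\eta)^+$ over $[d-1,d]\times[e-1,e]$. Treating the two axes in the same way gives $N(z)\le I(z)+H(z)+H(z/3)$, where
\[
I(z)=\iint_{\xi,\eta\ge0,\ 3\xi+\eta\le z}(n-\xi-\eta)^+\,d\xi\,d\eta,\qquad H(u)=\int_0^u\big(n+\tfrac12-\xi\big)^+d\xi .
\]
The ratio $H(u)/u$ is nonincreasing, and equals $n+\frac12-\frac u2$ for $u\le n$. Hence
\[
\frac2z\big(H(z)+H(z/3)\big)\le\frac{8n+4}{3}-\frac{10}{9}\min(z,n).
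\]
If $z\le n$, then $I(z)=\frac{z^2}{6}(n-\frac{4z}{9})$. Maximizing a quadratic in $z$, we obtain
\[
\frac{2N(z)}{z}\le\frac z3\Big(n-\frac{10}{3}\Big)-\frac{4z^2}{27}+\frac{8n+4}{3}\le\frac{3}{16}n^2+\frac{17}{12}n+\frac{41}{12}\le P .
\]
If $z\ge n$, put $y=1-z/(3n)$. By~\eqref{eq:V}, $I(z)=n^3/6-V_n(9n-3z)=\frac{n^3}{6}(1-\frac32y^3)$. With $y_0=\sqrt{2\alpha_0}$, the equation $\psi(\alpha_0)=1$ gives
\[
9\alpha_0(1-y)-\big(1-\tfrac32y^3\big)=\tfrac32(y-y_0)^2(y+2y_0)\ge0 .
\]
Therefore $2I(z)/z\le\alpha_0n^2$, and $2N(z)/z\le\alpha_0n^2+\frac{14}{9}n+\frac43\le P$.

We now examine the queue. Customer $x$ arrives at time $9|x|-3x_3$, which is a multiple of $\delta=6/P$ because $P$ is even. No service is ever interrupted, and the values of $f^P$ are distinct multiples of $\delta$. Put $g(x)=3\lfloor f^P(x)/3\rfloor$. Each value of $g$ is taken at most $P/2$ times, and $g(x+e_3)\ge g(x)+6$ by (A1).

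Fix a level $\ell$. Let $A$ consist of the points of lower level and the points of level $\ell$ with $x_3\ge1$. This is an initial segment, and its arrival times have the form $9\ell-3z$ with $1\le z\le3\ell$. There are $(\ell+1-d-e)^+$ points with $|x|=\ell-d$ and $x_3=e$. So at most $N(z)$ points of $A$ arrive at time $9\ell-3z$ or later. Since $\delta N(z)\le3z$, Claim~\ref{cl:queue}(c) shows that all of $A$ leaves by time $9\ell$.

The other $\ell+1$ points of level $\ell$ arrive at time $9\ell$ and are served next. They leave by time $9\ell+3$, because $P-2(n+1)\ge\alpha_0n^2-\frac49n+\frac{17}{12}>0$. We conclude that
\begin{equation}\label{eq:g}
g(x)=9|x|\ \text{ if }x_3=0,\qquad g(x)\le9|x|-3\ \text{ if }x_3\ge1 .
\end{equation}

Start $G_{i,j,k}$ at time $7+g_{i,j,k}$. Start the pair ``$T_{i,k}$, then $S_{i,k}$'' at time $7+g_{i,k,k}$. All these jobs have length $6$, so at most $P$ of them run together. One more unit executes $C_1$, starting at time $9n+8=CP$, and executes $C_{k+1}$ as soon as $S_{k+1,k}$ ends.

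The chains of the off-diagonal tiles are respected because $g(x+e_3)\ge g(x)+6$. By~\eqref{eq:g}, the TRSMs of a step start together and are complete before any GEMM of that step starts. The TRSMs of the next step start $9\ge\kappa$ time units later, which gives $S_{i,k}\to S_{i,k+1}$ and $C_{k+1}\to T_{i,k+1}$.
\end{proof}

Suppose that $p\ge\alpha_0(t+3)^2$, and let $P$ be the largest even integer less than $p$. Then $P\ge p-2\ge\alpha_0n^2+1.879n+2.69$, which meets the condition of Claim~\ref{cl:flop} when $n\ge3$. When $t\le4$, the integer $p$ is at least the number $t(t+1)/2$ of tiles, so $CP$ is reached as well. We have proved the following.

\begin{theorem}\label{th:cp}
For flop-based weights, the makespan $9t-10$ is reached with $\lceil\alpha_0(t+3)^2\rceil$ processing units. For any fixed positive weights, the critical path is reached with $\alpha_wt^2+O(t)$ units.
\end{theorem}

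\section{Lower bounds}\label{sec:lower}

As in~\cite{QL}, we bound the work that can be done near the end of the execution. If $0\le K\le CP$, and every schedule does at most $R$ work in its last $K$ time units, then
\begin{equation}\label{eq:Hu}
\tau(t,p)\ge K+(TW_t-R)/p .
\end{equation}
The term $-3t^2/p$ in~\eqref{eq:QL} comes from counting only the GEMMs. Counting by tiles avoids this loss.

\begin{claim}\label{cl:tail}
Assume flop-based weights, and let $K=9y-14\ge0$. Any schedule does at most $\frac32y^3$ work in its last $K$ time units.
\end{claim}

\begin{proof}
Column $j$ has $a=t-j+1$ tiles. By~\eqref{eq:cp}, each $T_{i,j}$ is complete at least $9a-14$ time units before the end. The same holds for $C_j$: it precedes $T_{j+1,j}$ if $j<t$, and the statement is trivial if $j=t$. The tasks of a tile form a chain, so the work in question is at most
\[
\sum_{a\ge1}a\,(K+14-9a)^+=9\sum_{a\ge1}a\,(y-a)^+ .
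\]
Write $y=b+\theta$ with $b$ an integer and $0\le\theta<1$. The last sum equals $(b^3-b)/6+\theta b(b+1)/2$. Subtracting it from $y^3/6$ leaves $\big(b(3\theta^2-3\theta+1)+\theta^3\big)/6\ge0$.
\end{proof}

Let $2\le p\le t^2/2$ and take $y=\sqrt{2p}$. Then~\eqref{eq:Hu} gives $\tau\ge t^3/p+6\sqrt{2p}-14$. We can also use the beginning of the execution. Only $C_1$ and the $T_{i,1}$, of total weight $3t-2$, can run in the first $4$ time units. As $K+4\le9t-10\le\tau$, the two periods are disjoint, and
\[
t^3\le(3t-2)+p\,(\tau-4-K)+3p\sqrt{2p}.
\]
That is, $\tau\ge(t^3-3t+2)/p+6\sqrt{2p}-10$. Both bounds also hold for $p=1$, where $\tau=t^3$.

Suppose now that $p=\alpha t^2$ reaches the critical path, with $\alpha\le\alpha_0$. The second bound gives $\psi(\alpha)\ge1-3/t^2$. Since $\psi'(u)=9-9\sqrt{2u}>3$ on $[0,\alpha_0]$, we get $\alpha>\alpha_0-1/t^2$.

For general weights, a task $X$ that runs in the last $K$ time units satisfies $cp(X)-w(X)<K$. For $X=G_{i,j,k}$ this implies $\lambda\cdot x(i,j,k+1)\le K$, by~\eqref{eq:cp}. By~\eqref{eq:lattice}, there are at most $V_t(K)+3(1+K/\lambda_3)^2$ such GEMMs. Any task of step $k$ has a path to $C_t$ through all later steps, so only steps with $t-k=O(K)$ contribute. Step $k$ has $2(t-k)+1$ tasks other than GEMMs. We may therefore take
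\[
R=w_GV_t(K)+O(K^2+1).
\]

We apply this twice. First, let $K$ be a maximizer in the definition of $E(t,p)$. By~\eqref{eq:K0}, $K^2=O(p)$. Replacing $K$ by $\min(K,CP)$ lowers it by at most $2\lambda_1$ and does not increase $V_t(K)$. So~\eqref{eq:Hu} gives $\tau\ge TW_t/p+E(t,p)-O(1)$.

Second, let $K=\beta t$, where $\beta<\lambda_1$ is a maximizer in the definition of $\alpha_w$. For large $t$ we have $0<CP-K\le(\lambda_1-\beta)t$. If $\tau(t,p)=CP$, then~\eqref{eq:Hu} gives
\[
p\,(\lambda_1-\beta)\,t\ge w_Gt^3\big(1/6-V_1(\beta)\big)-O(t^2),
\]
that is, $p\ge\alpha_wt^2-O(t)$. We collect these bounds.

\begin{theorem}\label{th:lower}
For flop-based weights, $p^*(t)>\alpha_0t^2-1$, and for $1\le p\le t^2/2$,
\[
\tau(t,p)\ge\frac{t^3}{p}+6\sqrt{2p}-10-\min\Big(4,\frac{3t-2}{p}\Big).
\]
For any fixed positive weights, $p^*(t)\ge\alpha_wt^2-O(t)$, and $\tau(t,p)\ge TW_t/p+E(t,p)-O(1)$ for all $p\ge1$.
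\end{theorem}

The displayed bound exceeds the middle term of~\eqref{eq:QL} by at least $(3t^2-3t+2)/p-3$, which is positive in the stated range.

\section{Tightness of the lower bounds}\label{sec:tight}

The schedule of Section~\ref{sec:sched} sets aside $O(t)$ units, which is too costly when $p$ is much smaller than $t^2$. In that case we first execute the early steps with almost no idle time. We switch to Section~\ref{sec:sched} when the remaining matrix has order $\sqrt p$ tiles per side.

Let $r$ be the least integer with $r\min(w_G,w_T+w_S)\ge\max(w_G,w_T,\kappa/2)$. Flop-based weights give $r=1$.

\begin{claim}\label{cl:splice}
Let $1\le m<t$ and $D=\sum_{b=m+1}^{t-1}\big(2rp+3-\binom{b+1}{2}\big)^+$. Then
\[
\tau(t,p)\le\tau(m,p)+\frac{TW_t-TW_m+w_GD}{p}+rw_G+\max(w_G,\kappa).
\]
\end{claim}

\begin{proof}
Time now runs forward. Put $h=t-m$ and $q=rp$. Let $Y_{i,k}$ be the job that executes $T_{i,k}$, then $S_{i,k}$, then $C_i$ if $i=k+1$. We arrange in a list the jobs $Y_{i,k}$ and $G_{i,j,k}$ with $k\le h$, together with some dummy jobs of length $w_G$. After $C_1$, each job in turn is given to the first unit that becomes free, without regard to dependencies.

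Starting times are nondecreasing along the list, and two of any $p+1$ consecutive jobs share a unit. So jobs at least $q$ positions apart start at least $\max(w_G,w_T,\kappa/2)$ apart. It suffices that, in each of the following pairs, the second job comes at least $q$ positions after the first:
\[
\text{(i) }G_{i,k+1,k},\ Y_{i,k+1};\qquad
\text{(ii) }Y_{i,k}\text{ or }Y_{j,k},\ G_{i,j,k};\qquad
\text{(iii) }G_{i,j,k},\ G_{i,j,k+1}.
\]
Indeed, (i) and (ii) then put $Y_{i,k+1}$ at least $2q$ positions after both $Y_{i,k}$ and $Y_{k+1,k}$. These have length at most $\kappa$, so $S_{i,k}\to S_{i,k+1}$ and $C_{k+1}\to T_{i,k+1}$ also hold.

The list consists of blocks $0,\dots,h$. The GEMMs of a step are always taken in lexicographic order of $(j,i)$. Block $0$ is $Y_{2,1},\dots,Y_{t,1}$ followed by $q$ dummies. Block $h$ consists of the GEMMs of step $h$. For $1\le k<h$, put $b=t-k$ and $u=(q-b+2)^+$. The \emph{fillers} of block $k$ are the $\binom{b-1}{2}$ tasks $G_{i,j,k}$ with $j\ge k+2$, followed by just enough dummies to make at least $2u$ fillers. Block $k$ is
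\[
G_{k+2,k+1,k},\dots,G_{t,k+1,k};\quad\text{the first $u$ fillers};\quad Y_{k+2,k+1},\dots,Y_{t,k+1};\quad\text{the other fillers}.
\]
It has $\big(2q+3-\binom{b+1}{2}\big)^+$ dummies.

The distance in (i) is $b-1+u\ge q$. Condition (ii) is clear for step $1$. For step $k+1$, the job $Y_{i,k+1}$ is followed in block $k$ by at least $t-i+u$ jobs, and $G_{i,j,k+1}$ has position at least $i-k-2$ in block $k+1$. The distance is at least $b-2+u\ge q$, and $Y_{j,k+1}$ comes earlier still.

For (iii), if $G_{i,j,k}$ is the $a$-th filler of block $k$, then $G_{i,j,k+1}$ is the $a$-th GEMM of block $k+1$. Their distance is thus at least the number of fillers of block $k$. If $q\ge2b-4$, this number is at least $2u\ge q$. Otherwise it is at least $\binom{b-1}{2}\ge2b-5\ge q$, because $(b-3)(b-4)\ge0$ for integers $b$.

The list contains $C_{h+1}$ but not $C_1$, so its total length is $W=TW_t-TW_m+w_G(q+D)$. No unit is idle between the end of $C_1$ and the start of the last job. The list is therefore complete by time $w_C+W/p+\max(w_G,\kappa)$. The steps after $h$ form an instance of size $m$ whose only source, $C_{h+1}$, is already done. They can be executed in time $\tau(m,p)-w_C$.
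\end{proof}

We first draw the conclusion for general weights. Suppose that $p\ge6t$, and apply Claims~\ref{cl:adm} and~\ref{cl:queue} with $P=p-3t$. The schedule uses at most $p$ units. The volume $n^3/6-V_n(K)$ is nondecreasing in $n$, so~\eqref{eq:count} and Claim~\ref{cl:queue}(c) give
\[
\tau(t,p)\le w_C+\kappa+\max_{0\le K\le\lambda_1t}\Big(K+\frac{w_G}{P}\Big(\frac{t^3}{6}-V_t(K)+O(t^2)\Big)\Big).
\]
Since $1/P\le1/p+6t/p^2\le2/p$, it follows that
\begin{equation}\label{eq:mid}
\tau(t,p)\le TW_t/p+E(t,p)+O\big(1+t^2/p+t^4/p^2\big).
\end{equation}

Now let $p$ be arbitrary. Choose an integer $m=O(\sqrt p)$ with $\lambda_3m\ge K_0$ and $\binom{m+1}{2}\ge2rp+3$. If $t\le m$ and $p\ge6t$, the error in~\eqref{eq:mid} is $O(1)$. If $t\le m$ and $p<6t$, then $p$ and $t$ are bounded, so $\tau(t,p)=O(1)$. In both cases $\tau(t,p)\le TW_t/p+E(t,p)+O(1)$. This bound passes from $m$ to every $t>m$ by Claim~\ref{cl:splice}, because $D=0$ and $E(m,p)=E(t,p)$ by~\eqref{eq:E}. Together with Theorems~\ref{th:cp} and~\ref{th:lower}, this proves the following.

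\begin{theorem}[Optimal makespan, general weights]\label{th:general}
Fix positive weights $w_C,w_T,w_S,w_G$. Uniformly in $t\ge2$ and $p\ge1$,
\[
\tau(t,p)=\frac{TW_t}{p}+E(t,p)+O(1),\qquad p^*(t)=\alpha_wt^2+O(t).
\]
\end{theorem}

For flop-based weights the constants can be made explicit. Define
\[
F(t,p)=\begin{cases}t^3/p+6\sqrt{2p}&\text{if }p\le\alpha_0t^2,\\ 9t&\text{otherwise.}\end{cases}
\]
Theorem~\ref{th:lower} and the critical path give $\tau\ge F-14$. For the upper bound, Claim~\ref{cl:splice} reads
\begin{equation}\label{eq:splice}
\tau(t,p)\le\tau(m,p)+(t^3-m^3+6D)/p+13 .
\end{equation}

Let $p\ge5$, $\mu=\sqrt{p/\alpha_0}$ and $m=\lfloor\mu\rfloor-3\ge2$. By Theorem~\ref{th:cp}, every instance of size at most $m$ reaches its critical path on $p$ units. So we may assume $t>m$, and $\tau(m,p)=9m-10$. We have $(b+1)^3-b^3=6\binom{b+1}{2}+1$ and $12p+19\le3\mu^2\le16p$. Hence
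\[
t^3-m^3+6D\le\sum_{b=m}^{t-1}\max\big((b+1)^3-b^3,\ 12p+19\big)\le\int_m^t3\max(\xi,\mu)^2\,d\xi .
\]
The equation $\psi(\alpha_0)=1$ says that $9\mu-\mu^3/p=6\sqrt{2p}$, and we have $\mu-m<4$. If $t\ge\mu$, then~\eqref{eq:splice} gives
\[
\tau\le9m+3+16(\mu-m)+\frac{t^3-\mu^3}{p}=F+3+7(\mu-m)\le F+31 .
\]
If $t<\mu$, it gives $\tau\le9m+3+16(t-m)=9t+3+7(t-m)\le F+31$.

Finally, let $p\le4$. If $p>\alpha_0t^2$, then $t\le4$ and $\tau\le t^3\le9t+31$. Otherwise use~\eqref{eq:splice} with $m=1$. For $p=1,2,3,4$ we have $D\le2,5,9,14$ respectively, so $6D/p\le21$. Thus $\tau\le t^3/p+35\le F+31$. We have obtained our main result.

\begin{theorem}[Optimal makespan, flop-based weights]\label{th:main}
For the weights $(w_C,w_T,w_S,w_G)=(1,3,3,6)$, all $t\ge2$ and all $p\ge1$,
\[
F(t,p)-14\ \le\ \tau(t,p)\ \le\ F(t,p)+31,
\qquad\quad
\alpha_0t^2-1\ <\ p^*(t)\ \le\ \big\lceil\alpha_0(t+3)^2\big\rceil .
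\]
\end{theorem}

The case $t=40$ is examined in~\cite{QL}, where the lower bound and a simulation give $275\le p^*(40)\le343$. Theorem~\ref{th:lower} and Claim~\ref{cl:flop} with $P=334$ give $300\le p^*(40)\le335$.

\section{Conclusion}

For identical units, free communication and fixed positive kernel weights, we have determined the optimal makespan of the tiled Cholesky factorization up to an additive constant. The shortage of parallelism at the end of the execution, which the ALAP bound measures, accounts for all of the excess over $TW_t/p$ except that constant.

Two questions remain. For flop-based weights, our bounds on $p^*(t)$ differ by a term linear in $t$, and we do not know whether $p^*(t)=\alpha_0t^2+O(1)$. Also, our schedules are designed for the proof. We have not shown that the ALAP list heuristic of~\cite{QL,BLQS} is itself within a constant of the optimum.

\begin{thebibliography}{99}

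\bibitem{BLKD}
A.~Buttari, J.~Langou, J.~Kurzak, and J.~Dongarra, ``A class of parallel tiled linear algebra algorithms for multicore architectures,'' \emph{Parallel Computing}, vol.~35, pp.~38--53, 2009.

\bibitem{KLDB}
J.~Kurzak, H.~Ltaief, J.~Dongarra, and R.~M. Badia, ``Scheduling dense linear algebra operations on multicore processors,'' \emph{Concurrency and Computation: Practice and Experience}, vol.~22, no.~1, pp.~15--44, 2010.

\bibitem{Agullo}
E.~Agullo, O.~Beaumont, L.~Eyraud-Dubois, J.~Herrmann, S.~Kumar, L.~Marchal, and S.~Thibault, ``Bridging the gap between performance and bounds of Cholesky factorization on heterogeneous platforms,'' in \emph{Heterogeneity in Computing Workshop}, 2015.

\bibitem{QL}
W.~Quach and J.~Langou, ``A makespan lower bound for the scheduling of the tiled Cholesky factorization based on ALAP scheduling,'' arXiv:1510.05107, 2015.

\bibitem{Bouw}
H.~Bouwmeester, ``Tiled algorithms for matrix computations on multicore architectures,'' Ph.D. thesis, University of Colorado, 2012, arXiv:1303.3182.

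\bibitem{BLQS}
O.~Beaumont, J.~Langou, W.~Quach, and A.~Shilova, ``A makespan lower bound for the tiled Cholesky factorization based on ALAP schedule,'' in \emph{Euro-Par 2020: Parallel Processing}, Springer, 2020. Preprint hal-02487920.

\bibitem{CMRT}
M.~Cosnard, M.~Marrakchi, Y.~Robert, and D.~Trystram, ``Parallel Gaussian elimination on an MIMD computer,'' \emph{Parallel Computing}, vol.~6, no.~3, pp.~275--296, 1988.

\bibitem{RT}
Y.~Robert and D.~Trystram, ``Optimal scheduling algorithms for parallel Gaussian elimination,'' \emph{Theoretical Computer Science}, vol.~64, no.~2, pp.~159--173, 1989.

\bibitem{Hu}
T.~C. Hu, ``Parallel sequencing and assembly line problems,'' \emph{Operations Research}, vol.~9, no.~6, pp.~841--848, 1961.

\bibitem{FB}
E.~B. Fern\'andez and B.~Bussell, ``Bounds on the number of processors and time for multiprocessor optimal schedules,'' \emph{IEEE Transactions on Computers}, vol.~C-22, no.~8, pp.~745--751, 1973.

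\bibitem{Graham}
R.~L. Graham, ``Bounds for certain multiprocessing anomalies,'' \emph{Bell System Technical Journal}, vol.~45, pp.~1563--1581, 1966.

\bibitem{CMNS}
C.~Chekuri, R.~Motwani, B.~Natarajan, and C.~Stein, ``Approximation techniques for average completion time scheduling,'' \emph{SIAM Journal on Computing}, vol.~31, no.~1, pp.~146--166, 2001.

\end{thebibliography}
\end{document}
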